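# No Good Place to Start: Gradient Descent Overfits from Every Initialization in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a good initialization can keep gradient descent (GD) from overfitting in stochastic convex optimization. Schliserman, Sherman and Koren (2024) showed that canonically tuned GD, *started at the origin*, can have $\Omega(1)$ population excess risk with $n$ examples in dimension $O(n^2)$. Livni (2024) reduced the dimension to $O(n)$. We construct a single convex, Lipschitz and differentiable problem in dimension $O(n)$ on which GD has $\Omega(1)$ excess risk *for every training sample and every initialization in the unit ball*. The initialization may depend on the sample and on the distribution, and may be the population minimizer itself. More generally, for $T$ steps of size $\eta\gtrsim T^{-3/4}$ in dimension $d$, we prove a lower bound of $\Omega(\min\{d/n,1\}\min\{\eta\sqrt T,1\})$ for all initializations simultaneously. The loss and its gradient can be evaluated efficiently, and the same bound holds for multi-pass stochastic gradient descent after a constant number of passes.

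## 1 Introduction

Stochastic convex optimization (SCO) is a basic model in which fitting the data and learning are different tasks. One pass of stochastic gradient descent (SGD) learns at a dimension-free rate. An empirical risk minimizer (ERM), however, may need a number of examples linear in the dimension (Shalev-Shwartz et al., 2010; Feldman, 2016).

Full-batch gradient descent shares this weakness. Consider its canonical version, which makes $T=n$ steps of size $\eta=\Theta(1/\sqrt n)$ on $n$ examples. Amir, Koren and Livni (2021) showed that it can have constant excess risk in dimension exponential in $n$. Schliserman, Sherman and Koren (2024) proved the lower bound
$$\Omega\big(\min\{\eta\sqrt T+1/(\eta T),\,1\}\big) \tag{1}$$
with probability $1/6$, for a differentiable loss in dimension $O(nT+n^2)$. Livni (2024) then obtained $\Omega(\min\{d/n,1\}\min\{\eta\sqrt T,1\})$ with probability $1/2$, provided $T=O(d^3)$.

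Each of these proofs follows the trajectory that leaves one prescribed point, the origin. They leave open the possibility that every problem has a good starting point, perhaps supplied by pretraining or by a learner that already generalizes. Burla and Livni (2026) exclude this for very long training, by constructing a problem on which every $O(n^{-3/2})$-approximate ERM overfits. GD is guaranteed to reach that accuracy only after $\Omega(n^3)$ steps. For canonical GD, no argument based only on its optimization guarantee can succeed. That guarantee is $O(1/\sqrt n)$, and every problem has an $O(1/\sqrt n)$-approximate ERM that generalizes, namely the regularized ERM.

In this work we show that good starting points nevertheless need not exist, already for canonical GD in linear dimension.

### 1.1 Our contributions

1. We prove (1) in dimension $O(n)$, for every training sample and simultaneously for all initializations in the unit ball, throughout the range $\eta\gtrsim T^{-3/4}$ in which its first term dominates. In smaller dimension the bound is multiplied by $d/n$, with no upper limit on $T$. See Theorem 1.
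2. We prove the same result for multi-pass SGD, with arbitrary orderings of the data, after a constant number of passes. See Theorem 2.

Our instances are also explicit. An example takes $O(\log d)$ bits, and a gradient takes $\mathrm{poly}(d)$ operations. In Schliserman et al. (2024) and Livni (2024), a single example is a subset of an exponentially large set.

### 1.2 Main ideas and techniques

We use three ideas from earlier work. From Feldman (2016) we take a loss, built from an error-correcting code and smooth terms with disjoint supports, that has a bad model for each sample. From Schliserman et al. (2024) we take the idea of storing the sample in the iterate. From Burla and Livni (2026) we take the idea of linking the stored sample to its bad model so that the ERM itself is bad. Our implementations of the last two ideas differ from theirs.

The new ingredients control all trajectories at once. A *lever* turns oscillations of size $\eta$ into a displacement of size $\eta\sqrt T$ toward the bad model. A *clock*, driven by an extremely slow drift toward the bad ERM, repeatedly resets and restarts these oscillations, so that no initialization can suppress them. The clock stops only if the iterate is already bad.

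### 1.3 Additional related work

**Upper bounds.** Bassily et al. (2020) showed that, from any fixed initialization, GD has uniform stability $O(\eta\sqrt T+\eta T/n)$. The first term is absent when the gradients are $2/\eta$-Lipschitz (Hardt et al., 2016). Carmon et al. (2024) showed that $\widetilde O(d/\epsilon+1/\epsilon^2)$ examples suffice for every $\epsilon$-approximate ERM to have excess risk $O(\epsilon)$.

**Initialization and other algorithms.** For smooth losses, Kuzborskij and Lampert (2018) gave bounds for SGD that improve with the risk of the initial point. Amir, Carmon, Koren and Livni (2021) proved oracle lower bounds for all full-batch methods in exponential dimension. Such bounds do not cover starting points chosen with knowledge of the problem. Vansover-Hager et al. (2025) proved (1) for multi-pass SGD started at the origin, from the second pass onward.

## 2 Problem setup and main results

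A learning problem consists of a distribution $\mathcal D$ on a set $Z$ and a loss $f:\mathbb R^d\times Z\to\mathbb R$, convex and Lipschitz in its first argument. The population risk is $F(w)=\mathbb E_{z\sim\mathcal D}f(w,z)$. The domain $W$ is either the Euclidean unit ball $\mathbb B^d$ or $\mathbb R^d$, and $w_*$ minimizes $F$ over $W$. The learner receives $S=(z_1,\dots,z_n)\sim\mathcal D^n$.

**Optimization algorithms.** Given $w_1\in\mathbb B^d$ and nonempty batches $I_t\subseteq[n]$, consider
$$w_{t+1}=\Pi_W\Big[w_t-\eta\Big(\frac1{|I_t|}\sum_{i\in I_t}\nabla f(w_t,z_i)+\xi_t\Big)\Big],\qquad w_{T,m}=\frac1m\sum_{t=T-m+1}^Tw_t. \tag{2}$$
Here $\Pi_W$ is the Euclidean projection, $w_{T,m}$ is the output, and $\xi_t$ is an error in the gradient, which is zero for the exact algorithms. GD uses $I_t=[n]$. Multi-pass SGD uses singletons and visits each index once per pass, in an arbitrary order.

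**Main results.** Below, $c,C>0$ are absolute constants.

**Theorem 1.** *Let $n,T\ge1$, $d\ge C$ and $CT^{-3/4}\le\eta\le1$. There are a distribution $\mathcal D$ and a convex, differentiable, $1$-Lipschitz loss $f:\mathbb R^d\times Z\to\mathbb R$ with the following property. With probability at least $1-e^{-cd}$ over $S$, and for every $S$ if $d\ge Cn$, both projected and unprojected GD satisfy*
$$\inf_{w_1\in\mathbb B^d}\ \min_{1\le m\le T}\ \big(F(w_{T,m})-F(w_*)\big)\ \ge\ c\,\min\Big\{\frac dn,1\Big\}\min\{\eta\sqrt T,1\}. \tag{3}$$
*This remains true under arbitrary errors with $\|\xi_t\|\le(ndT)^{-C}$. Moreover $|Z|\le d$, and $f$ and $\nabla f$ can be evaluated with $\mathrm{poly}(d)$ arithmetic operations, including comparisons, square roots and integer parts.*

**Theorem 2.** *If also $T\ge Cn$, then Theorem 1 holds for multi-pass SGD in place of GD, simultaneously for all orderings of the passes.*

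**Discussion.** For $d\ge Cn$, (3) has the order of (1), since $1/(\eta T)\le\eta\sqrt T$ in our range. For $T=n$ and $\eta=\Theta(1/\sqrt n)$, it says that GD needs $\Omega(d)$ examples even if it is handed the best initialization for its sample. By the result of Carmon et al. (2024), the rate $\min\{d/n,1\}$ is then optimal for the averaged iterate, up to logarithms, when $d\ge\sqrt n$.

Suppose $T\le n^2$ and projected GD starts at $w_*$. The standard regret bound and the stability bound of Bassily et al. (2020) give the averaged iterate an expected excess risk of $O(\eta\sqrt T)$. Hence (3) is tight for $d\ge Cn$ and $T\le n^2$. It also follows that (1) cannot hold from every initialization when $\eta\ll T^{-3/4}$.

For $\eta<CT^{-3/4}$, (1) still holds whenever $\|w_1\|\le1/2$. Take the loss $\lambda h_1(1-w[1])$, with $\lambda=\min\{1,1/(4\eta T)\}$ and $h_1$ the smoothed hinge of Section 4. The iterates move by at most $1/4$, so the excess risk is at least $\lambda/32$.

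As in the earlier proofs of (1), our instance depends on $\eta$ and $T$. We do not address the term $\eta T/n$, toward which Burla and Livni (2026) proved $\Omega(\min\{(\eta T/n^{3/2})^{1/2},1\})$ for $\eta T>\sqrt n$. Theorem 2 needs a large constant number of passes, and we leave open whether two suffice.

## 3 Overview of the construction and proof ideas

This section is informal. We rescale so that the step size is $1$ and a typical coordinate moves by $O(1)$ per step. The goal is to move $D=\Theta(n)$ coordinates by $R\approx\sqrt T$ each. Write $\rho=R\sqrt D$.

### 3.1 A preliminary: bad models and bad ERMs

Examples are integers in $[N]$. The set of observed examples determines a unit codeword $u_S\in\mathbb R^D$. A version of Feldman's function vanishes at $\rho u_S$ on observed examples and is large there on all the others. A memory block $a$ records the observed examples, so that a smooth map $\phi$ returns $\phi(a)=u_S$.

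An ERM is a fixed point of GD, so Theorem 1 requires every ERM to be bad. We therefore pull a block $p$ toward approximately $\rho\phi(a)$. To preserve convexity in $a$ we make this pull very weak, far too weak to move $p$ appreciably in $T$ steps.

### 3.2 Turning oscillation into displacement

A second block $y$ does the moving. Suppose a scalar $v$, which we call a *switch*, jumps from $0$ to $2$ every $O(1)$ steps. Add a smoothed hinge of $v-2+(R-y)/(4R)$ to the loss. Each jump then shrinks the distance from $y$ to $R$ by a factor $1-\Theta(R^{-2})$, so $y$ approaches $R$ in $O(R^2)$ steps. Each coordinate of $y$ gets switches for both signs. A tiny change in a switch's threshold decides whether it fires, so the memory can select the signs of $u_S$ without destroying convexity.

### 3.3 Making the switches fire from every initialization

A switch with a fixed threshold has an equilibrium, and an adversary could start there. We therefore make the threshold a periodic function of the progress of $p$. During an off phase the switch returns to $0$, whatever its state. At the next on phase it fires.

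Two difficulties remain. First, the change from off to on is continuous, and an iterate may land inside it. We use two banks of switches whose transitions are disjoint, but so close together that the clock cannot land in both. Second, Feldman's function may push $p$ along another codeword much faster than the drift. We define the reading of the clock to be invariant under such pushes.

### 3.4 Putting things together

A *wall* term first brings any initialization close to a set where these mechanisms operate. After that, either $p$ is already close to $\rho u_S$ and stays there, or the clock runs and $y$ is driven to $\rho u_S$. We apply Feldman's function to both blocks, so the risk is large in either case.

## 4 Overfitting of GD: Proof of Theorem 1

A function is *$M$-smooth* if its gradient is $M$-Lipschitz. Define a ramp, a smooth step and a smoothed hinge by
$$r(s)=\min\{1,\max\{0,s\}\},\qquad \chi(s)=3r(s)^2-2r(s)^3,\qquad h_\nu(s)=\int_{-\infty}^s r(s'/\nu)\,ds'\quad(\nu>0).$$
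The function $h_\nu$ is convex, nondecreasing and $1/\nu$-smooth, and vanishes for $s\le0$. It satisfies $h_\nu(s)\ge s-\nu/2$, with equality for $s\ge\nu$. Lemmas not proved in this section are proved in Appendix A.

### Full construction

We use the existence of efficiently decodable, asymptotically good binary linear codes (Justesen, 1972; Spielman, 1996). There are absolute constants $C_0$ and $\kappa_0\in(0,1/2)$ such that, for each $N$, one can compute in polynomial time a matrix $E\in\mathbb F_2^{D\times N}$ with $D\le C_0N$ and the following property. A polynomial-time decoder recovers any $\mathsf m\in\mathbb F_2^N$ from any word that differs from $E\mathsf m$ in at most $\kappa_0D$ positions.

By appending zero rows and adjusting the constants, we assume that at least half the rows of $E$ are zero. Put $\kappa=\kappa_0/20$ and $Z=[N]$. For $A\subseteq[N]$ let $u_A[j]=(-1)^{(E1_A)[j]}/\sqrt D$, and let $U$ be the set of these $2^N$ unit vectors.

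**Lemma 1.** *For each $q\in\mathbb R^D$, at most one set $A$ satisfies $\langle u_A,q\rangle>(1-10\kappa)\|q\|$, and it can be found in polynomial time. Distinct $u,u'\in U$ satisfy $0\le\langle u,u'\rangle\le1-10\kappa$.*

Our version of Feldman's function is
$$\Gamma_z(q)=\omega(q)+\sum_{A\not\ni z}h_\kappa\big(\sigma_{u_A}(q)+4\kappa\big),$$
where $\omega(q)=h_\kappa(\|q\|-1-\kappa)$ and $\sigma_u(q)=\langle u,q\rangle-1-\omega(q)$.

**Lemma 2.** *The closed sets $\{q:\sigma_u(q)\ge-6\kappa\}$, $u\in U$, are pairwise disjoint. Each $\Gamma_z$ is nonnegative, convex, $1$-Lipschitz and $5/\kappa$-smooth, with $\Gamma_z(0)=0$. If $z\in A$, then $\Gamma_z(u_A)=0$. If $z\notin A$ and $\langle u_A,q\rangle\ge1-3\kappa$, then $\Gamma_z(q)\ge\kappa/2$.*

Call a sequence of batches *$K$-covering* if any $K$ consecutive batches together contain all of $[n]$. GD is $1$-covering. Set $R_0=40/\kappa$, and fix parameters with
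$$d\ge N+6D,\qquad R_0\le R\le\frac1\eta,\qquad T\ge C_1\Big(K+R^2+\frac1{\eta^2R}\Big). \tag{4}$$
Here $C_1$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ may depend on $\kappa$, but not on $C_1$. Set
$$\rho=R\sqrt D,\quad L=10\sqrt D,\quad B=75\sqrt D/\eta,\quad P=ndT,$$
$$\alpha=P^{-5},\quad\mu=P^{-7},\quad\gamma=P^{-22},\quad\delta=P^{-82}.$$
By (4), each of $K,\rho,3B,C_1$ is at most $P$.

Split $x\in\mathbb R^d$ into blocks $a\in\mathbb R^N$, $p,y\in\mathbb R^D$, $v\in\mathbb R^{4D}$, and the remaining coordinates. The switches $v[i]$ are indexed by $i=(k,\varepsilon,j)\in\{0,1\}\times\{\pm1\}\times[D]$, and $k$ is called the *bank*. In this order of blocks, let
$$Q=[0,4K\alpha]^N\times\rho\mathbb B^D\times[-R,R]^D\times[0,2]^{4D}\times\{0\}.$$
Note that $0\in Q\subseteq2\rho\mathbb B^d$.

The *encoder* $\phi:\mathbb R^N\to\mathbb B^D$ is
$$\phi(a)[j]=\frac1{\sqrt D}\prod_{l:\,E_{jl}=1}\big(1-2\chi(a[l]/\alpha)\big).$$
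Thus $\phi(a)=u_A$ whenever $a[l]\ge\alpha$ for $l\in A$ and $a[l]\le0$ for $l\notin A$.

With $\zeta(s)=s\,\chi((1-s)/\kappa)$, the *clock* is
$$\tau(\psi,q)=\langle\psi,q\rangle-\sum_{u\in U}\zeta(\langle\psi,u\rangle)\,h_\kappa\big(\sigma_u(q)+6\kappa\big).$$

Let $b$ be the $30$-periodic function given by $b(s)=\chi(10s/\kappa)\chi(7-s)$ on $[0,30]$. It is $O(1)$-smooth, equals $0$ on $[-23,0]$, and equals $1$ on $[\kappa/10,6]$. The *input* of switch $i=(k,\varepsilon,j)$ is
$$\iota_i(a,p)=\frac{1+\varepsilon\sqrt D\,\phi(a)[j]}2\cdot b\Big(\frac{\tau(\phi(a),p/\rho)}\gamma-\frac{k\kappa}{10}\Big)\in[0,1].$$

The rescaled loss is $g(x,z)=\ell_1+\dots+\ell_6$, where
$$\begin{aligned}
\ell_1&=L\,h_L(\operatorname{dist}(x,Q)) &&\text{(wall)}\\
\ell_2&=\alpha\textstyle\sum_l a[l]-4Kn\alpha\,a[z]+\frac\mu2\|a\|^2 &&\text{(memory)}\\
\ell_3&=\tfrac\gamma4\|p\|^2+\tfrac\gamma4\|p-2(1-\kappa)\rho\,\phi(a)\|^2 &&\text{(drift)}\\
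\ell_4&=\textstyle\sum_i\big[h_1(v[i])+2h_\delta\big(4\delta\,\iota_i(a,p)-\delta-v[i]\big)\big] &&\text{(switches)}\\
\ell_5&=\textstyle\sum_{i=(k,\varepsilon,j)}h_1\big(v[i]-2+\frac{R-\varepsilon y[j]}{4R}\big) &&\text{(levers)}\\
\ell_6&=RD\,\big(\Gamma_z(p/\rho)+\Gamma_z(y/\rho)\big). &&\text{(Feldman terms)}
\end{aligned}$$
Finally, undo the scaling by setting $f_0(w,z)=\big(g(Bw,z)-g(0,z)\big)/(\eta B^2)$, and define
$$f(w,z)=\begin{cases}f_0(w,z)+h_{1/5}\big(\|w\|-2-f_0(w,z)\big)&\|w\|\le3,\\ \|w\|-21/10&\|w\|>3.\end{cases}$$

**Lemma 3.** *Assume (4).*

1. *For $\|x\|\le3B$, we have $\|\nabla_a\ell_3\|=O(P^{-14})$, $\|\nabla_{(a,p)}\ell_4\|=O(P^{-52})$, and $\|\nabla(g-\ell_1)\|\le L/2-\delta$.*
2. *The loss $f$ is convex, differentiable and $1$-Lipschitz on $\mathbb R^d$, and equals $f_0$ near $\mathbb B^d$. It and its gradient can be evaluated with $\mathrm{poly}(d)$ operations.*
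3. *We have $f(0,z)=0$. For $w\in\mathbb B^d$, with $p,y$ the blocks of $Bw$,*
$$f(w,z)\ge\frac{\eta R}{75^2}\Big(\Gamma_z(p/\rho)+\Gamma_z(y/\rho)-\frac\kappa{32n}\Big).$$

For this loss we prove a deterministic statement: the output has a large loss on every unobserved example.

**Theorem 3.** *Assume (4). Run (2) with any $S\in Z^n$, any $w_1\in\mathbb B^d$, any $K$-covering batches, and errors $\|\xi_t\|\le P^{-83}$. Then all iterates lie in $\mathbb B^d$, and for all $m\in[T]$ and $z\in Z$,*
$$f(w_{T,m},z)\ \ge\ \frac{\kappa\,\eta R}{2\cdot75^2}\Big(\mathbf 1\{z\notin S\}-\frac1{16n}\Big).$$

### Algorithm's dynamics

Assume the conditions of Theorem 3. Let $u_S$ be the codeword of $\{z_1,\dots,z_n\}$. Write $x_t=Bw_t$, with blocks $a_t,p_t,y_t,v_t$, and let $q_t=p_t/\rho$. While $\|x_t\|\le B$, the update before projection is
$$x_{t+1}=x_t-\nabla\ell_1(x_t)-G_t,\qquad G_t=\frac1{|I_t|}\sum_{i\in I_t}\nabla(g-\ell_1)(x_t,z_i)+\eta B\xi_t. \tag{5}$$
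Here $\|\eta B\xi_t\|\le\delta$, so $\|G_t\|\le L/2$. All times below are at most $T$. The key lemma is the following.

**Lemma 4.** *There is $t_2=O(K+R^2+1/\eta)$ such that either $\langle u_S,p_t\rangle\ge(1-2\kappa)\rho$ for all $t\ge t_2$, or $\langle u_S,y_t\rangle\ge(1-2\kappa)\rho$ for all $t\ge t_2$.*

Its proof uses three lemmas. The first describes the warm-up. Put $t_0=1+\lceil15/\eta\rceil$ and $t_1=t_0+8K+1$.

**Lemma 5.** *For all $t$, $\|x_t\|\le B$ and the projection in (2) has no effect. Furthermore:*

1. *For $t\ge t_0$, $\nabla\ell_1(x_t)=x_t-\Pi_Qx_t$ and $\|p_t\|,\|y_t\|\le(1+\kappa)\rho$.*
2. *For $t\ge t_0+1$, $\|q_t\|\le1$ and $\|y_t\|_\infty\le2R$.*
3. *For $t\ge t_1-1$, $\phi(a_t)=u_S$.*

The second says that the clock runs unless $p$ is already bad. Let $s_t=\tau(u_S,q_t)/\gamma$.

**Lemma 6.** *One of the following holds:*

- *(A) $\langle u_S,q_t\rangle\ge1-2\kappa$ for all $t\ge t_1$;*
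- *(B) $\kappa/4\le s_{t+1}-s_t\le5$ for all $t_1\le t<T$.*

The third says that a running clock makes the switches fire. Let $\varepsilon_j$ be the sign of $u_S[j]$, and call switch $(k,\varepsilon,j)$ *matched* if $\varepsilon=\varepsilon_j$. Call $t$ a *firing time* if, in at least one bank, all matched switches satisfy $|v_t[i]-2|\le\delta$. Put $J=\lceil200/\kappa\rceil$.

**Lemma 7.** *For $t\ge t_1$, all switches are at most $2+\delta$, and unmatched switches are at most $1+\delta$. In case (B), every interval $(t,t+J]$ with $t_1\le t\le T-J$ contains a firing time.*

*Proof of Lemma 4.* Case (A) gives the first alternative, so assume (B). Let $y^*=\rho u_S$, whose coordinates are $\varepsilon_jR$, and fix $t\ge t_1$.

Since $\|y_t\|_\infty\le2R$, the lever of an unmatched switch has argument at most $1+\delta-2+3/4<0$, and so has zero gradient. For matched switches set $\tilde v[i]=\min\{v_t[i],2\}$, except that at a firing time we set $\tilde v[i]=2$ in a bank that fires. This changes each value by at most $\delta$. Hence (5) gives
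$$y_{t+1}=y_t-\nabla\Psi_t(y_t)+e_t,\qquad\|e_t\|\le2\delta\sqrt D,$$
where
$$\Psi_t(y)=\tfrac12\operatorname{dist}(y,[-R,R]^D)^2+\frac{RD}{|I_t|}\sum_{i\in I_t}\Gamma_{z_i}(y/\rho)+\sum_{k,j}h_1\Big(\tilde v[(k,\varepsilon_j,j)]-2+\frac{R-\varepsilon_jy[j]}{4R}\Big).$$
Every summand is convex, nonnegative and zero at $y^*$. The smoothness constant of $\Psi_t$ is at most $1+5/(\kappa R)+1/(8R^2)\le3/2$. By co-coercivity of the gradient, $\|\nabla\Psi_t(y_t)\|^2\le\frac32\langle\nabla\Psi_t(y_t),y_t-y^*\rangle$. Therefore
$$\|y_t-\nabla\Psi_t(y_t)-y^*\|^2\le\|y_t-y^*\|^2-\tfrac12\langle\nabla\Psi_t(y_t),y_t-y^*\rangle. \tag{6}$$

Split the squared distance in $\Psi_t$ into its $D$ coordinate terms. Each resulting summand of $\Psi_t$ contributes a nonnegative amount to the inner product in (6). Suppose $t$ is a firing time. If $\varepsilon_jy_t[j]\le R$, the $j$th lever of the firing bank contributes $(y_t[j]-y^*[j])^2/(16R^2)$. Otherwise the $j$th distance term contributes $(y_t[j]-y^*[j])^2$. So the inner product is at least $\|y_t-y^*\|^2/(16R^2)$.

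Thus, apart from $e_t$, the distance to $y^*$ never increases, and it is multiplied by at most $1-1/(64R^2)$ at each firing time. At time $t_1$ it is at most $3\rho$. Take $t_2=t_1+1+J\lceil64R^2\ln(3/\kappa)\rceil$. By Lemma 7, for $t\ge t_2$,
$$\|y_t-y^*\|\le\kappa\rho+2T\delta\sqrt D\le2\kappa\rho.$$
This gives the second alternative. ∎

### Proof of the lower bound

*Proof of Theorem 3.* The iterates lie in $\mathbb B^d$ by Lemma 5. Let $\beta_t$ be $\langle u_S,p_t\rangle/\rho$ or $\langle u_S,y_t\rangle/\rho$, according to the alternative that holds in Lemma 4. We have $\beta_t\ge-B/\rho=-75/(\eta R)$ always, $\beta_t\ge-2$ for $t\ge t_0$, and $\beta_t\ge1-2\kappa$ for $t\ge t_2$. By (4),
$$\sum_{t=1}^T\max\{0,1-2\kappa-\beta_t\}\le3t_2+\frac{75t_0}{\eta R}=O\Big(K+R^2+\frac1{\eta^2R}\Big)\le\frac{\kappa T}2.$$
In particular $t_2\le T/2$. A suffix of length $m\le T/2$ therefore contains only times after $t_2$. On a longer suffix, the average of $\beta_t$ is at least $1-2\kappa-\kappa T/(2m)$. In both cases the average is at least $1-3\kappa$.

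By Lemma 2, one of the two $\Gamma_z$ terms at $w_{T,m}$ is then at least $\kappa/2$ for every $z\notin S$. Lemma 3(3) completes the proof. ∎

*Proof of Theorem 1.* Apply Theorem 3 with step size $\eta'=\eta/R_0$ and
$$K=1,\qquad N=\min\Big\{2n,\Big\lfloor\frac d{1+6C_0}\Big\rfloor\Big\},\qquad R=\min\Big\{\frac1{\eta'},\sqrt{\frac T{3C_1}}\Big\}.$$
The hypotheses imply $T\ge C^{4/3}$. For large $C$ we get $N\ge2$, $R\ge R_0$, $C_1K\le T/3$ and $C_1R^2\le T/3$. Since $\eta\ge CT^{-3/4}$, also
$$\frac{C_1}{\eta'^2R}=C_1\max\Big\{\frac1{\eta'},\frac{\sqrt{3C_1}}{\eta'^2\sqrt T}\Big\}\le\frac T3.$$
So (4) holds. Our final loss is $f/R_0$. Steps of size $\eta$ on this loss are steps of size $\eta'$ on $f$, with errors multiplied by $R_0$, and $R_0P^{-C}\le P^{-83}$. Also $\eta'R=\Omega(\min\{\eta\sqrt T,1\})$ and $F(w_*)\le F(0)=0$. Hence, for any distribution on $[N]$ and all $S,w_1,m$, the excess risk is at least
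$$\Omega(\min\{\eta\sqrt T,1\})\cdot\mathcal D(Z\setminus S),\qquad\text{provided }\mathcal D(Z\setminus S)\ge\frac1{8n}.$$

If $N=2n$, as is the case for $d\ge Cn$, let $\mathcal D$ be uniform. Then $\mathcal D(Z\setminus S)\ge1/2$ for every $S$.

Otherwise $N-1=\Omega(d)$. Give mass $1/(4n)$ to each of $1,\dots,N-1$ and the remaining mass to $N$. The number of examples in $[N-1]$ is binomial with mean $(N-1)/4$. By the Chernoff bound, it is at most $(N-1)/2$ with probability at least $1-e^{-(N-1)/12}$. In that event $\mathcal D(Z\setminus S)\ge(N-1)/(8n)$. This proves (3). The remaining claims follow from Lemma 3(2). ∎

## 5 Overfitting of multi-pass SGD: Proof of Theorem 2

Any $2n$ consecutive steps contain a complete pass, so the batches are $2n$-covering for all orderings. Repeat the proof of Theorem 1 with $K=2n$. The only condition on $K$ was $C_1K\le T/3$, which follows from $T\ge Cn$. ∎

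## Appendix A. Proofs of Section 4

### A.1 Proofs for the full construction

*Proof of Lemma 1.* If $u_A[j]q[j]\le0$ for a fraction $\theta$ of the coordinates, Cauchy–Schwarz gives
$$\langle u_A,q\rangle\le\sqrt{1-\theta}\,\|q\|\le(1-\theta/2)\|q\|.$$
So the inequality in the lemma forces $\theta<20\kappa=\kappa_0$, and the decoder applied to the signs of $q$ returns $1_A$. This proves uniqueness and efficiency. Taking $q=u'$ gives $\langle u,u'\rangle\le1-10\kappa$. The inner product is nonnegative because all codewords agree on at least half the coordinates. ∎

*Proof of Lemma 2.* We have $\omega(q)\ge\max\{0,\|q\|-1-2\kappa\}$. Hence $\sigma_u(q)\ge-6\kappa$ implies
$$\langle u,q\rangle\ge\max\{1+2\kappa,\|q\|\}-8\kappa>(1-10\kappa)\|q\|, \tag{7}$$
and Lemma 1 gives disjointness.

Near any point, $\Gamma_z$ therefore equals either $\omega$ or $\omega+h_\kappa(\sigma_u+4\kappa)$ for a single $u$. It suffices to check convexity and the derivative bounds for these two functions. The first is convex, $1$-Lipschitz and $1/\kappa$-smooth. The second is convex because $(s,s')\mapsto s+h_\kappa(s'-s)$ is convex and nondecreasing in both arguments. Its gradient is $(1-\lambda)\nabla\omega+\lambda u$, where $\lambda=h_\kappa'(\sigma_u+4\kappa)\in[0,1]$ is $2/\kappa$-Lipschitz. This gradient has norm at most $1$ and is $5/\kappa$-Lipschitz.

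The claimed zeros follow from the definition and Lemma 1. For $z\notin A$, the bound $h_\kappa(s)\ge s-\kappa/2$ gives $\Gamma_z(q)\ge\langle u_A,q\rangle-1+7\kappa/2$, which proves the last claim. ∎

*Proof of Lemma 3.* We work on $X=3B\,\mathbb B^d$, where $\|x\|\le P$. All functions entering $g$ have Lipschitz gradients there, and second derivatives are understood almost everywhere.

*Derivative bounds.* The first and second partial derivatives of $\sqrt D\phi[j]$ are $O(1/\alpha)$ and $O(1/\alpha^2)$. The same holds for $\langle e,\phi\rangle$ with $\|e\|=1$. These functions are thus $O(P^6)$-Lipschitz and $O(P^{12})$-smooth.

Locally, at most one term of the sum in $\tau$ is nonzero, and $\sigma_u\le2\kappa$. So $\tau$ is $O(P)$-Lipschitz and $O(1)$-smooth for $\|\psi\|\le1$, $\|q\|\le P$. By the chain rule, $\tau(\phi(a),p/\rho)/\gamma$ is $O(P^{29})$-Lipschitz and $O(P^{35})$-smooth. Each $\iota_i$ is then $O(P^{29})$-Lipschitz and $O(P^{58})$-smooth. It follows that
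$$\|\nabla_a\ell_3\|=O(\gamma P^2\cdot P^6)=O(P^{-14}),\qquad\|\nabla_{(a,p)}\ell_4\|=O(D\delta P^{29})=O(P^{-52}).$$

The gradients of $\ell_2$ and $\ell_3$ have norm $O(P^{-3})$. The gradient of $\ell_6$ has norm at most $\sqrt D$ in each of $p$ and $y$. Each partial derivative of $\ell_5$ in $y$ is at most $1/R$ in absolute value, and each partial derivative of $\ell_4+\ell_5$ in $v$ lies in $[-2,2]$. Thus
$$\|\nabla(g-\ell_1)\|\le\sqrt{(1+4+16)D}+O(P^{-3})\le L/2-\delta.$$
This proves part 1.

*Convexity of $g$ on $X$.* We use a standard observation (cf. Drusvyatskiy and Paquette, 2019). Let $\Phi(x,s)$ be convex and differentiable. Let $\psi$ depend only on a block $x_I$, with $\langle e,\psi\rangle$ being $M$-smooth for every unit $e$. If $\|\nabla_s\Phi(x,\psi(x))\|\le H$ on $X$, then $\Phi(x,\psi(x))+\frac{HM}2\|x_I\|^2$ is convex on $X$. Indeed, taking the tangent planes of $\Phi$ at the points $(x',\psi(x'))$, $x'\in X$, writes $\Phi(x,\psi(x))$ as a supremum of functions of the form $\text{affine}(x)+\langle e,\psi(x)\rangle$ with $\|e\|\le H$. The quadratic makes each of them convex.

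For the second term of $\ell_3$, take $\psi=\phi$. Then $HM=O(\gamma P^2\cdot P^{12})=O(P^{-8})$, on the block $a$. For the summands of $\ell_4$, take $\psi=\iota_i$ and $H=8\delta$. The sum of their values of $HM$ is $O(D\delta P^{58})=O(P^{-23})$, on the block $(a,p)$. The terms $\frac\mu2\|a\|^2$ and $\frac\gamma4\|p\|^2$ cover both needs, since $\mu=P^{-7}$, $\gamma=P^{-22}$ and $P\ge C_1$. All other terms are convex.

*Passing to $f$.* Outside $Q$,
$$\nabla\ell_1(x)=\min\{1,L/\operatorname{dist}(x,Q)\}\,(x-\Pi_Qx), \tag{8}$$
and this gradient is zero on $Q$. So $g$ is $15\sqrt D$-Lipschitz on $X$. Consequently $f_0$ is convex and $1/5$-Lipschitz on $3\mathbb B^d$, with $|f_0(w,z)|\le\|w\|/5$.

It follows that $f=f_0$ for $\|w\|\le1.5$, and $f=\|w\|-21/10$ for $\|w\|\ge2.8$. On $3\mathbb B^d$, $f$ is convex and $1$-Lipschitz by the argument used in Lemma 2. These descriptions overlap, so $f$ is convex, differentiable and $1$-Lipschitz on $\mathbb R^d$.

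The only exponentially long expressions are the sums in $\Gamma_z$ and $\tau$. By (7), the decoder finds the only codeword that can contribute to their values or gradients. This proves part 2.

*Values.* We have $g(0,z)\le\gamma\rho^2+24D\delta$ and $\ell_2\ge-O(P^{-2})$, and the other terms of $g$ are nonnegative. Hence
$$g(x,z)-g(0,z)\ge\ell_6-\frac1P\ge\ell_6-\frac{\kappa RD}{32n},$$
using $\kappa R\ge40$. Since $RD/(\eta B^2)=\eta R/75^2$, part 3 follows. ∎

### A.2 Proofs for the algorithm's dynamics

*Proof of Lemma 5.* Suppose $\|x_t\|\le B$, and let $\Delta_t=\operatorname{dist}(x_t,Q)$. If $\|x_t\|\le4\rho+L$, then (5) gives $\|x_{t+1}\|\le4\rho+5L/2\le B$.

Otherwise $\Delta_t\ge\|x_t\|-2\rho\ge(\|x_t\|+L)/2\ge L$. By (8) and $0\in Q$, we have $\langle\nabla\ell_1(x_t),x_t\rangle\ge L\Delta_t$. Therefore
$$\|x_t-\nabla\ell_1(x_t)\|^2\le\|x_t\|^2-2L\Delta_t+L^2\le(\|x_t\|-L/2)^2,$$
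and $\|x_{t+1}\|\le\|x_t\|$. By induction, the projection never has an effect.

*Part 1.* By (5) and (8), $\Delta_{t+1}\le\max\{\Delta_t-L,0\}+L/2$. Since $\Delta_1\le B$ and $2B/L=15/\eta$, we get $\Delta_t\le L$ for $t\ge t_0$. Now use (8) and $L\le\kappa\rho$.

*Part 2.* Let $t\ge t_0$. For $\|q\|\le1+\kappa$, both $\omega$ and its gradient vanish. By Lemma 2, the batch average of $\nabla\Gamma_{z_i}(q)$ has the form $\lambda u$, with $\lambda\in[0,1]$ and $u\in U$. Moreover, $\lambda>0$ only if $u\ne u_S$ and $\langle u,q\rangle>1-4\kappa$. Hence $|y_{t+1}[j]|\le R+1+1/R+\delta\le2R$. Using Lemma 3(1), we also get
$$q_{t+1}=\Pi_{\mathbb B^D}q_t-\frac{\lambda_t}Ru_t+\gamma\big((1-\kappa)\phi(a_t)-q_t\big)+e_t,\qquad\|e_t\|\le\gamma^2, \tag{9}$$
where $\lambda_tu_t$ is the batch average at $q_t$.

The vector $\Pi_{\mathbb B^D}q_t-\gamma q_t$ has norm at most $1-\gamma$ and equals $\theta q_t$ for some $\theta\ge1/2$. If $\lambda_t>0$, its inner product with $u_t$ is at least $1/4\ge1/R$, so subtracting $\lambda_tu_t/R$ does not increase its norm. Thus $\|q_{t+1}\|\le1-\gamma+\gamma(1-\kappa)+\gamma^2\le1$.

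*Part 3.* Let $\pi_t[l]$ be the fraction of batch $t$ equal to $l$. For $t\ge t_0$, Lemma 3(1) and $\mu\|a_t\|\le P^{-6}$ give
$$a_{t+1}[l]=\Pi_{[0,4K\alpha]}a_t[l]+4Kn\alpha\,\pi_t[l]-\alpha+e,\qquad|e|\le\alpha/2.$$
If $l\notin S$, induction gives $a_{t_0+s}[l]\le\max\{4K\alpha-s\alpha/2,0\}$ for $s\ge1$. So $a_t[l]\le0$ for $t\ge t_0+8K$.

If $l\in S$, then $\pi_t[l]\ge1/n$ at least once in any $K$ consecutive steps. Right after such a step the coordinate is at least $4K\alpha-2\alpha$, and this lower bound drops by at most $2\alpha$ per step. So $a_t[l]\ge2K\alpha\ge\alpha$ for $t\ge t_0+K$. The claim follows from the definition of $\phi$. ∎

*Proof of Lemma 6.* For $t\ge t_1$, (9) becomes $q_{t+1}=q_t'+\nu_t$, where
$$q_t'=q_t-\frac{\lambda_t}Ru_t,\qquad\nu_t=\gamma\big((1-\kappa)u_S-q_t\big)+e_t.$$
If $\langle u_S,q_t\rangle\ge1-2\kappa$, then $\lambda_t=0$ by Lemma 1, and
$$\langle u_S,q_{t+1}\rangle\ge(1-\gamma)(1-2\kappa)+\gamma(1-\kappa)-\gamma^2\ge1-2\kappa.$$
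So (A) holds if its inequality holds at $t_1$.

Suppose it does not. Since $\langle u_S,u_t\rangle\ge0$, the quantity $\langle u_S,q_t\rangle$ increases by at most $3\gamma$ per step. As $3\gamma T\le\kappa/2$,
$$\langle u_S,(1-\kappa)u_S-q_t\rangle\ge\kappa/2\qquad\text{for all }t\ge t_1. \tag{10}$$
The points $q_t,q_t',q_{t+1}$ lie in the unit ball, where $\|q_t'\|\le\|q_t\|$ as in the proof of Lemma 5. They are within $1/R+3\gamma\le\kappa$ of $q_t$. On the unit ball,
$$\tau(u_S,q)=\langle u_S,q\rangle-\sum_{u\ne u_S}\langle u_S,u\rangle\,h_\kappa\big(\langle u,q\rangle-1+6\kappa\big).$$

First, $\tau(u_S,q_t')=\tau(u_S,q_t)$. Indeed, if $\lambda_t>0$, both points have inner product at least $1-5\kappa$ with $u_t$. Only the term $u=u_t$ can then be nonzero, and $h_\kappa$ has slope $1$ between the two arguments. The change in this term cancels the change in $\langle u_S,q\rangle$.

Second, at any point $q$ of the segment from $q_t'$ to $q_{t+1}$, we have $\nabla_q\tau(u_S,q)=u_S-\theta u$ for some $\theta\in[0,1]$ and $u\ne u_S$. If $\theta>0$, then $\langle u,q\rangle>1-6\kappa$, so $\langle u,q_t\rangle>1-7\kappa$. Lemma 1 then gives $\langle u,(1-\kappa)u_S-q_t\rangle<0$. Together with (10), this yields
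$$\frac{\gamma\kappa}4\le\frac{\gamma\kappa}2-2\gamma^2\le\langle\nabla_q\tau(u_S,q),\nu_t\rangle\le2(2\gamma+\gamma^2)\le5\gamma.$$
Integrating along the segment and dividing by $\gamma$ proves (B). ∎

*Proof of Lemma 7.* Fix a switch, and write $v_t$ for its value and $\iota_t$ for its input. Let $t\ge t_0+1$. We have $\Pi_{[0,2]}v-r(v)=r(v-1)$ for all real $v$. Since $\|y_t\|_\infty\le2R$, the derivative of the switch's lever with respect to $v$ lies in $[0,r(v_t-1)]$. So (5) reads
$$v_{t+1}=\vartheta_t+2r(4\iota_t-1-v_t/\delta)+e,\qquad0\le\vartheta_t\le r(v_t-1),\quad|e|\le\delta.$$
The first term vanishes for $v_t\le1$ and the second for $v_t\ge3\delta$. Consequently:

- (a) $v_{t+1}\in[-\delta,2+\delta]$;
- (b) if $\iota_t=0$ and $v_t\ge-\delta$, then $v_{t+1}\le r(v_t-1)+\delta$;
- (c) if $\iota_t=1$ and $v_t\le2\delta$, then $|v_{t+1}-2|\le\delta$.

From time $t_1-1$ on, an unmatched switch has input $0$, and a matched switch in bank $k$ has input $b(s_t-k\kappa/10)$. The first claim of the lemma follows from (a) and (b).

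Now assume (B), and fix $t_1\le t\le T-J$. Choose $\theta\in30\mathbb Z$ with $s_t+10\le\theta<s_t+40$, and put $\theta_k=\theta+k\kappa/10$. The two intervals $(\theta_k,\theta_k+\kappa/10)$ are disjoint and lie in an interval of length $\kappa/5$. The clock advances by at least $\kappa/4$ per step, so $s_t,s_{t+1},\dots$ avoids one of them. Let $k$ be its index.

Let $t'$ be the first time after $t$ with $s_{t'}>\theta_k$. By (B), $t+3\le t'\le t+164/\kappa+1\le t+J-1$. Moreover,
$$s_{t'-2}-\theta_k,\ \ s_{t'-1}-\theta_k\in[-10,0],\qquad s_{t'}-\theta_k\in[\kappa/10,5].$$
Every matched switch in bank $k$ therefore receives the inputs $0,0,1$ at times $t'-2,t'-1,t'$. By (a) and (b), $v_{t'-1}\le1+\delta$ and $v_{t'}\le2\delta$. By (c), $t'+1$ is a firing time. ∎
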